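# Eliminating Concatenations without Predicate Invention

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirata's *weakly reducing programs* $\mathcal{WR}_{\{d,c\}}$ use a *concatenation*, which attaches an element to the end of a list, in place of an invented predicate. In this paper, we ask whether one can do without both, and what it costs. First, we show that every *anchored* program of $\mathcal{WR}_{\{d,c\}}$ can be rewritten with dotted pairs alone and no new predicate, with refutations of at most exponential length. Then, we show that this length is unavoidable. For the reversal of lists of length $n$ and clauses of depth at most $k$, the optimal length is $\Theta((1+\sqrt2)^{n/k})$, even if arbitrary predicates with one list argument may be invented. Furthermore, we prove exponential lower bounds for a class of programs of arbitrary arity. Finally, we give a program of $\mathcal{WR}_{\{d,c\}}$ whose concatenations cannot be eliminated at any cost unless a predicate is invented.

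## 1 Introduction

Kleene [Kle52] proved that a recursively axiomatizable theory in a finite language without identity has a finite axiomatization with additional predicate symbols. In inductive logic programming, the introduction of such symbols is called *predicate invention*. Stahl [Sta95] has studied for which hypothesis languages it can make an unsolvable learning task solvable. These results concern the existence of a finite theory. Here we are also concerned with the length of its proofs.

In his work on abduction from good examples, Hirata [Hir95] avoids predicate invention by adding a function. Besides the *dotted pair* $d(a,x)=ax$, his two-clause programs $\mathcal{WR}_{\{d,c\}}$ may use the *concatenation* $c(a,x)=xa$. He proves that reversal is not definable in the subclass $\mathcal{WR}_{\{d\}}$ without $c$. He also remarks that, with dotted pairs alone, an auxiliary predicate has to be invented for it.

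Outside $\mathcal{WR}_{\{d\}}$, this remark is not literally true. There is an old definition of reversal by nested recursion, which Kaufmann and Moore [KM] tentatively attribute to Landin, and which is also known under the name of Ashcroft. As a logic program, it reads

$$Q_1=\left\{\begin{array}{l} rev(d(A,X),d(B,Y))\leftarrow rev(X,d(B,U)),\ rev(U,V),\ rev(d(A,V),Y)\\ rev(d(A,nil),d(A,nil))\\ rev(nil,nil)\end{array}\right\}.$$

Its refutations have length $\Theta((1+\sqrt2)^n)$. This suggests our question. *Which programs of $\mathcal{WR}_{\{d,c\}}$ can be written with neither concatenations nor invented predicates, and how long must their refutations then be?*

We obtain the following answers.

1. Invention is unnecessary for every *anchored* program, that is, whenever the recursion consumes some list down to a fixed length and the consumed elements are not tied to a parameter (Theorem 1).
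2. The program $Q_1$ is optimal up to a constant factor among all programs of depth 1. For depth $k$, the optimum is $\Theta((1+\sqrt2)^{n/k})$. Invented predicates with at most one list argument do not improve it (Theorem 2).
3. An exponential lower bound holds for a class of programs of arbitrary arity. The class contains all the example programs with concatenations in [Hir95] (Theorem 3).
4. For some program of $\mathcal{WR}_{\{d,c\}}$ which is not anchored, invention is necessary (Theorem 4).

The lower bounds allow any number of clauses, bodies of any length, local variables and constants. We know of no earlier lower bound for such programs. Two ingredients are standard: the rectangle argument of communication complexity (Lemma 7), and the passage to a subtree of at most half the size, familiar from tree-like resolution [BIW04] (Theorem 3).

Section 2 fixes the notation. Section 3 eliminates concatenations from anchored programs. Section 4 treats reversal, and Section 5 treats programs of arbitrary arity. Section 6 gives the program which needs invention.

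## 2 Preliminary

We use two sorts, *element* and *list*, and a finite alphabet $\Sigma\supseteq\{0,1\}$ of element constants. Ground lists are identified with words over $\Sigma$, and $nil$ with the empty word. We write $|x|$ for the number of letters of $x$, and $x^R$ for its reversal. Terms are written as words as well, so $AX$ is $d(A,X)$ and $XA$ is $c(A,X)$.

A *$d$-program* is a finite definite program [Llo87] whose only function symbols are $d$, $nil$ and the constants of $\Sigma$. Each of its list terms has the form $u$ or $uX$, where $u$ is a word of constants and element variables. The *depth* of this term is $|u|$, and its *tail* is $nil$ or $X$, respectively. The depth of a program is the greatest depth of its terms. A $d$-program is *invention-free* if it has only one predicate symbol.

We denote the least model of $P$ by $M_P$, and regard it as a set of tuples if $P$ has one predicate symbol. A *proof tree* is a finite tree of ground atoms in which every node forms, with its children, a ground instance of a clause. For $\alpha\in M_Q$, let $length(\alpha,Q)$ be the least length of an SLD-refutation of $Q\cup\{\leftarrow\alpha\}$. Equivalently, it is the least number of nodes of a proof tree for $\alpha$.

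A word $x'$ is a *$t$-edit* of $x$ if $x=gz$ and $x'=g'z$ with $|g|,|g'|\le t$. This relation is symmetric, and a $t'$-edit of a $t$-edit is a $(t+t')$-edit. Two terms of depth at most $t$ with the same tail have values which are $t$-edits of each other.

**Definition 1** ([Hir95]) A program of $\mathcal{WR}_{\{d,c\}}$ has the form

$$P=\left\{\begin{array}{l}p(t_1,\cdots,t_m)\leftarrow p(X_1,\cdots,X_m)\\ p(s_1,\cdots,s_m)\end{array}\right\},$$

where the $X_i$ are distinct and every argument $i$ is of one of three kinds:

1. *static*: $t_i=X_i$, and $s_i$ is $nil$ or a variable;
2. a *$d$-argument*: $t_i=W_iX_i$ and $s_i=y_iz_i$;
3. a *$c$-argument*: $t_i=X_iW_i$ and $s_i=z_iy_i$.

Here $W_i$ is an element variable, $y_i$ is an element variable or empty, and $z_i$ is a list variable or empty. Different arguments may share variables. At least one argument is not static.

We call the $d$- and $c$-arguments *moving*, and put $e_i=|y_i|$. A moving argument is *closed* if $z_i$ is empty. The variable $W_i$ is its *step variable*. A step variable is a *parameter* if it is one of the $X_j$, and *local* otherwise.

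The tuples obtained by $\ell$ applications of the recursive clause are said to have *level* $\ell$. Such a tuple $\bar x=(x_1,\cdots,x_m)$ is given by a ground substitution $\sigma$ for the unit clause and a word $w_W\in\Sigma^\ell$ for each step variable $W$. For the three kinds of arguments, respectively,

$$x_i=s_i\sigma,\qquad x_i=w_{W_i}(s_i\sigma),\qquad x_i=(s_i\sigma)\,w_{W_i}^R .$$

If $W$ is local, then $w_W$ is arbitrary. If $W=X_j$, then $w_W$ consists of $\ell$ copies of the letter $x_j$.

## 3 Eliminating Concatenations from Anchored Programs

**Definition 2** A program $P\in\mathcal{WR}_{\{d,c\}}$ is *anchored* if it has a closed argument whose step variable is local.

Throughout this section, $P$ is anchored and $r$ is such an argument. Then $\bar x\in M_P$ has the unique level $|x_r|-e_r$, and it determines $\sigma$ and all $w_W$. Its *weight* is its level plus the total length of the values of the list variables under $\sigma$. The weight is at most the total length of the lists in $\bar x$. Conversely, each list in a tuple of weight $\mu$ has length at most $\mu+1$.

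A *formula* is built from $p$-atoms and equations, both without $c$, by $\wedge$, $\vee$ and $\exists$. A *rule* is an expression $p(\bar t)\leftarrow\varphi$, where $\bar t$ does not contain $c$ and $\varphi$ is a formula. By distributing the disjunctions and unifying the equations, we can replace a rule by finitely many definite clauses.

A rule is *sound* if it is true when $p$ is read as $M_P$. A formula holds *within weight* $\mu$ if it is true when $p$ is read as the set of tuples of $M_P$ of weight at most $\mu$. A rule *covers* a tuple of weight $\mu$ if it has an instance with this tuple as its head, whose body holds within weight $\mu-1$. Our aim is to cover $M_P$ by finitely many sound rules.

**Lemma 1** The tuples of level at most 1 are covered by finitely many sound rules.

**Proof** Fix $\ell\le1$. The tuples of level $\ell$ are the instances of one atom with list arguments $g_iz_ih_i$. Here $g_i$ and $h_i$ are words of element variables, and $z_i$ is a list variable or empty. Erasing all $z_i$ gives a unit clause, which covers the tuples whose list variables are all empty.

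For each list variable $Z$, take the following clause. Its body is one atom, with $g_rh_r$ in place $r$, with $g_iX_i$ in the places where $z_i=Z$, and with $X_i$ elsewhere. Its head is obtained by replacing each such $g_iX_i$ by $g_iAX_i$, for one new variable $A$. The $r$-th argument forces the level $\ell$, so the clause just puts $A$ in front of the value of $Z$. Hence it is sound, and it covers the tuples of level $\ell$ in which $Z$ is nonempty. $\Box$

The idea for the other tuples is to let $p$ itself play the part of the auxiliary predicate. A relation $S\subseteq\Sigma^*\times\Sigma^*$ is *expressible* if some formula defines $S$ in $M_P$ and, for some constant $C\ge0$, holds within weight $|x|+C$ for all $(x,x')\in S$. We need two relations:

$$Len=\{(x,x')\mid |x|=|x'|\},\qquad Init=\{(x'a,x')\mid x'\in\Sigma^*,\ a\in\Sigma\}.$$

If either is expressible, then we may assume that its formula holds within weight $|x|-2$. Indeed, the finitely many pairs with $|x|<C+3$ can be listed by equations. For the other pairs, we remove the first $C+2$ letters of both words before applying the formula. In the case of $Init$, we require the two removed prefixes to be equal.

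We write $\langle i:s,\ j:t,\cdots\rangle$ for the $p$-atom with the indicated arguments, whose other arguments are new existentially quantified variables. Each occurrence of $*^e$ stands for $e$ new existentially quantified element variables.

**Lemma 2** If a $c$-argument $j$ has a local step variable $W_j\ne W_r$, then $Len$ is expressible.

**Proof** Let $\lambda(x,x')$ be $\langle r:*^{e_r}x,\ j:*^{e_j}x'\rangle$. A witness has level $|x|$, so $\lambda(x,x')$ implies $|x|\le|x'|$. If $|x|=|x'|$, then there is a witness of weight $|x|$: make all list variables empty, choose $w_{W_r}$ and $y_r\sigma$ so that $x_r=0^{e_r}x$, and put $w_{W_j}=x'^R$. Hence $\lambda(x,x')\wedge\lambda(x',x)$ expresses $Len$. $\Box$

A local step variable is *mixed* if it belongs to both a $d$-argument and a $c$-argument. A list variable of the unit clause is *mixed* if it occurs both in a $c$-argument and in an argument of another kind.

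**Lemma 3** If $P$ has a mixed variable, then $Init$ is expressible.

**Proof** First, suppose that a list variable occurs in a $c$-argument $j$ and in an argument $i$ of another kind. Put $\ell=1-e_j$. Put $q=0$ if $i$ is static, and $q=\ell+e_i$ otherwise. At level $\ell$, we have $x_j=za$ and $x_i\in\Sigma^qz$, where the word $z$ and the letter $a$ can be chosen arbitrarily. Hence $\langle r:*^{\ell+e_r},\ j:x,\ i:*^qx'\rangle$ expresses $Init$.

Next, suppose that a local variable $W$ belongs to a $d$-argument $i$ and a $c$-argument $j$. If $W=W_r$, we choose them so that $i=r$ or $j=r$. Put $e=e_i$ and

$$F=\{(x,v)\mid x\in v^R\Sigma^e\},\qquad G(x,v)=\langle i:x,\ j:*^{e_j}v\rangle .$$

Every $(x,v)\in F$ satisfies $G$ by a witness of level and weight $|v|$. Conversely, if $G(x,v)$ has a witness of level $|v|$, and $|x|=|v|+e$, then $(x,v)\in F$. So we can express $F$ by enforcing these two conditions.

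1. If $W\ne W_r$, then Lemma 2 applies. We add $Len(x_r,*^{e_r}v)$ and $Len(x,*^ev)$, where $x_r$ is the $r$-th argument of the witness.
2. If $i=r$, then a witness has level $|x|-e\le|v|$. If $j=r$, then it has level $|v|\le|x|-e$. In both cases we add $\exists x'\,(x=*^ex'\wedge G(*^ev,x'))$, which gives the opposite inequality. Every pair in $F$ satisfies this addition. Indeed, if $x=v^Rg=hx'$ with $|g|=|h|=e$, then $gv=x'^Rh$, so $(gv,x')\in F$.

Thus $F$ is expressible. Finally, $Init(x,x')$ is equivalent to

$$\exists v\,(F(x,*^1v)\wedge F(x',v))\quad\text{if }e=0,\qquad \exists v\,(F(0x,v)\wedge F(v,x'))\quad\text{if }e=1 .$$

All words in these formulas have length at most $|x|+1$, so the condition on weights holds. $\Box$

**Lemma 4** If $P$ has a mixed variable, then one sound rule covers all tuples of level at least 2.

**Proof** The head of the rule is $p(\bar x)$. Its body consists of $p(\bar x')$, $p(\bar x'')$ and the following conditions.

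1. $x_i=x_i'$ for static arguments, $x_i=*^1x_i'$ for $d$-arguments, and $Init(x_i,x_i')$ for $c$-arguments.
2. $x_i=x_i''$ for arguments of sort element. For $d$-arguments, $x_i$ and $x_i''$ have the same first letter. For $c$-arguments, $x_i=gz$ and $x_i''=g'z$ for some nonempty $z$ and some $g,g'$ of length at most 2.
3. $|x_r''|>e_r$.

Condition 1 is a formula by Lemma 3. Conditions 2 and 3 can be written with equations alone.

Call the first letter of a $d$-argument and the last letter of a $c$-argument its *outer letter*. By 3, the tuple $\bar x''$ has positive level. So its outer letters and element arguments satisfy the equalities required by $p(t_1,\cdots,t_m)$. By 2, those of $\bar x$ do as well. By 1, $p(\bar x)\leftarrow p(\bar x')$ is then an instance of the recursive clause of $P$. Hence the rule is sound.

Let $\bar x$ have level at least 2 and weight $\mu$. Obtain $\bar x'$ by deleting the first letter of every $w_W$. If some list variable of a $c$-argument has a nonempty value, obtain $\bar x''$ by deleting the first letter of this value. Otherwise, obtain $\bar x''$ by deleting the last letter of every $w_W$. Conditions 1–3 hold, and both tuples have weight $\mu-1$. Each $Init(x_i,x_i')$ holds within weight $|x_i|-2\le\mu-1$. $\Box$

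**Lemma 5** If $P$ has no mixed variable, then finitely many sound rules cover all tuples of positive level.

**Proof** Let $Z$ be a list variable of a $c$-argument. It occurs only in $c$-arguments, and it stands at their beginning. So the clause which puts one and the same letter in front of all these arguments is sound. It covers the tuples in which $Z$ is nonempty.

For the remaining tuples, we modify the recursive clause of $P$. For each step variable $W$ of a $c$-argument, take a new list variable $V_W$. In each $c$-argument $i$ with step variable $W$, write $g_iV_W$ in the body and $g_iWV_W$ in the head, where $g_i$ consists of $e_i$ new element variables. Let $t$ be the $r$-th argument of the resulting body atom. For each such $W\neq W_r$, add one condition:

1. If $W$ is local, add $Len(t,*^{e_r}V_W)$, which is available by Lemma 2.
2. If $W=X_j$, add $\langle r:*^{e_r}V_W,\ i:*^{e_i}V_W,\ j:W\rangle$ for one $c$-argument $i$ of $W$. This implies that every letter of $V_W$ equals $W$. Conversely, it then holds within weight $|V_W|$, by a witness consisting of this letter only.

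Consider an instance with a true body, whose main atom has level $\ell$. For every local step variable $W$ of a $c$-argument, we have $|V_W|=\ell$. For $W=W_r$, this holds because $r$ is then a $c$-argument. Thus $V_W=w_W^R$, and the head replaces $w_W$ by $w_WW$. For a parameter $W$, we have $g_iWV_W=g_iV_WW$. So, for parameters and for the local variables of $d$-arguments, the head replaces $w_W$ by $Ww_W$. Hence the head is a tuple of level $\ell+1$ with the same $\sigma$, and the rule is sound.

Every remaining tuple of positive level arises in this way from a tuple of smaller weight and of some level $\ell$. The added conditions hold within weight $\ell$. $\Box$

**Theorem 1** For every anchored $P\in\mathcal{WR}_{\{d,c\}}$, there is an invention-free program $Q$ with $M_Q=M_P$. Moreover, $length(\alpha,Q)\le2^{O(n)}$, where $n$ is the total length of the lists in $\alpha$.

**Proof** Let $Q$ consist of the clauses obtained from Lemma 1 and from Lemma 4 or 5. Soundness gives $M_Q\subseteq M_P$. By induction, every tuple of weight $\mu$ has a proof tree of height at most $\mu$. The branching is bounded, and $\mu\le n$. $\Box$

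## 4 Length of Refutations for Reversal

In this section, we determine the exact cost for reversal. Put $\rho=1+\sqrt2$, so that $\rho^2=2\rho+1$.

Fix $k\ge1$ and a $d$-program $Q$ of depth at most $k$, such that $rev(x,y)\in M_Q$ if and only if $y=x^R$. The program may have other predicates, each with at most one list argument and any number of element arguments. Let $b$ bound the number of atoms in a body.

A proof may lengthen a list as well as shorten it, so we cannot argue by induction on the length. We measure instead how much of a fixed word survives in the middle of the list.

Let $\omega$ be the infinite repetition of $0^{k+1}1011$, and put $L=2(k+5)$. Every factor of $\omega$ of length at least $L$ contains $0^{k+1}1011$, and no factor contains $1101$. Hence such a factor has no period at most $k$, and its reversal is not a factor of $\omega$.

A *core* of $x$ is a word $f$ such that $x=gfh$ with $|g|=|h|\ge k$, and $f$ or $f^R$ is a factor of $\omega$. Let $\phi(x)$ be the greatest length of a core, or $0$ if there is none. Then $\phi(x)=\phi(x^R)$, and we call this number the *rank* of $rev(x,x^R)$. If $\phi(x)\ge L$, the *direction* of $x$ is forward if its longest core is a factor of $\omega$, and backward otherwise. Thus $x$ and $x^R$ have opposite directions.

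**Lemma 6** If $x'$ is a $k$-edit of $x$, then $\phi(x')\ge\phi(x)-k$. If moreover $\phi(x)\ge L+k$, then $x$ and $x'$ have the same direction.

**Proof** We may assume $\phi(x)>k$. Write $x=gfh$ with the longest core $f$. Then $x'=g'fh$ with $|g'|=|g|+\delta$ and $|\delta|\le k$. If $\delta\ge0$, remove the last $\delta$ letters of $f$. If $\delta<0$, remove its first $|\delta|$ letters. The result is a core of $x'$, and it is a factor of the longest cores of both words. $\Box$

**Lemma 7** There is a constant $N$ with the following property. Suppose that a ground instance of a clause of $Q$ has its body in $M_Q$, and its head is a $rev$-atom of rank $t\ge N$. Then its body contains either a $rev$-atom of rank $t$, or three occurrences of $rev$-atoms of ranks at least $t-k$, $t-2k$ and $t-k$.

**Proof** If a tail in the head is $nil$, then the clause yields only finitely many atoms. Otherwise, let the head be $rev(uX,vY)$. Form a graph on the list variables of the clause. Each $rev$-atom of the body with two variable tails gives an edge between these tails.

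Suppose that $X$ and $Y$ lie in different components. Let $\theta_1$ and $\theta_2$ make the body true and agree on the element variables. Use $\theta_1$ on the component of $X$ and $\theta_2$ elsewhere. The body stays true, since the list variables of each atom lie in one component. Hence

$$((uX)\theta_1)^R=(vY)\theta_2=((uX)\theta_2)^R .$$

So the head depends only on the element variables, and again the clause yields only finitely many atoms. Choose $N\ge L+(b+1)k$ above the ranks of all these exceptional atoms.

Now let the head instance be $rev(x,x^R)$, of rank $t\ge N$. There is a shortest path $X=V_0,\cdots,V_q=Y$, with $q\le b$. In the atom of the $j$-th edge, let $x_j$ be the value of the argument with tail $V_{j-1}$. The argument with tail $V_j$ then has the value $x_j^R$. Put $x_0=x_{q+1}=x^R$. For $0\le j\le q$, the words $x_j^R$ and $x_{j+1}$ are values of terms with tail $V_j$, so they are $k$-edits of each other.

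By Lemma 6, the directions of $x_0,\cdots,x_{q+1}$ alternate. Since $x_0=x_{q+1}$, the number $q$ is odd.

Suppose that $q=1$, and write $x=gfh$ with the longest core $f$. Since $x_1$ is a $k$-edit of $x$ and $x_1^R$ is a $k$-edit of $x^R$, we have $x_1=g'fh=gfh'$, where $|g'|$ and $|g|$ differ by at most $k$. A nonzero difference would be a period of $f$. Hence $g'=g$ and $x_1=x$, so this atom has rank $t$.

Suppose that $q\ge3$. Then the first, second and last edges are distinct. Lemma 6 gives $\phi(x_1)\ge t-k$ and $\phi(x_2)\ge t-2k$. Applied from the other end of the path, it gives $\phi(x_q)\ge t-k$. $\Box$

**Theorem 2** Let $k\ge1$. Let $Q$ be a $d$-program of depth at most $k$ which defines reversal, and whose other predicates have at most one list argument. Then

$$\max_{|x|=n}\ length(rev(x,x^R),Q)=\Omega\big((1+\sqrt2)^{n/k}\big).$$

Conversely, an invention-free program of depth $k$ attains $O((1+\sqrt2)^{n/k})$.

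**Proof** Let $s(t)$ be the least size of a proof tree whose root is a $rev$-atom of rank at least $t$. In a tree of this size, no child of the root has rank at least $t$. So Lemma 7 gives

$$s(t)\ge2s(t-k)+s(t-2k)\qquad(t\ge N).$$

Since $s(t)\ge1$ for all $t$, induction gives $s(t)\ge\rho^{(t-N)/k}$. For $n\ge 2k$, the prefix $x$ of $\omega$ of length $n$ has $\phi(x)=n-2k$. This proves the lower bound.

For the upper bound, add to $Q_1$ the clause

$$rev(uX,vY)\leftarrow rev(X,vU),\ rev(U,V),\ rev(uV,Y),$$

where $u$ and $v$ consist of $k$ new element variables each. Its body says that $U=V^R$, $X=Vv^R$ and $Y=V^Ru^R$. So the clause is true for reversal, and it applies to every list of length $n\ge2k$. The maximal length $T(n)$ satisfies $T(n)\le1+2T(n-k)+T(n-2k)$, whence $T(n)=O(\rho^{n/k})$. $\Box$

The proof does not use how the other predicates are defined. They may even be given by an arbitrary infinite set of facts, such as the set of all palindromes. On the other hand, the restriction to one list argument is sharp. The predicate $con$ of [Hir95] has two list arguments and gives refutations of length $O(n^2)$.

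## 5 Length of Refutations for Reversing Programs

With more arguments, one atom can verify several reversals at once, and can also compare lengths or prefixes. The recurrence of Section 4 is then no longer available. In this section, we show that the cost remains exponential for the following class.

**Definition 3** A step variable is *paired* if it belongs to a closed $d$-argument and a closed $c$-argument. A program $P\in\mathcal{WR}_{\{d,c\}}$ is *reversing* if

1. each $s_i$ is $nil$ or a list variable which occurs only once in the unit clause,
2. some step variable is paired, and
3. every moving argument which is not closed is a $d$-argument with a paired step variable.

Let $P$ be reversing and of arity $m$. All its step variables are local, so it is anchored. Arguments with the same unpaired step variable are closed and of the same kind, so they have equal values. The *tracks* of a tuple are the words $w_W$ and $w_W^R$ for the paired variables $W$. Each is the value of a closed argument, so there are at most $m$ of them.

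Let $Q$ be invention-free with $M_Q=M_P$. Let $k\ge1$ bound its depth, let $b$ bound the number of list variables in a clause, and put $C=(b+1)k$. For a large integer $a$, put $f=0^a\,1011\,0^a$. A word $gfh$ with $|g|,|h|\le a$ has the *type* $(|g|,|h|)$.

In such a word, the four middle letters of any occurrence of $f$ or $f^R$ lie inside the displayed $f$. Hence $f$ occurs only once and $f^R$ does not occur. In particular, the type is well defined.

**Lemma 8** Suppose that a ground instance of a clause of $Q$ has its body in $M_P$, and its head has a track of type $(l_1,l_2)\in[C,a-C]^2$. Then the body has tracks of types $(l_1',l_2)$ and $(l_1,l_2')$, where $|l_1'-l_1|\le C$ and $|l_2'-l_2|\le C$.

**Proof** Let $x$ be the given track. Then $x$ and $x^R$ are the values of two closed arguments of the head with the same step variable. Since $|x|>k$, their tails are variables $X$ and $Y$.

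Join two list variables if they are the tails of two arguments of one body atom with the same unpaired step variable. Joined variables have values which are $k$-edits of each other. Let $\mathcal X$ be the component of $X$. The value of each variable in $\mathcal X$, and of each argument with its tail in $\mathcal X$, is a $C$-edit of $x$. So it has a type $(l_1',l_2)$ with $|l_1'-l_1|\le C$. These values all have the same last letter, and they are too long to be values of terms with tail $nil$. Also $Y\notin\mathcal X$, because $x^R$ contains $f^R$.

Suppose that no body argument with its tail in $\mathcal X$ has a track of its atom as its value. Change the last letter of all variables in $\mathcal X$ to one and the same other letter. An affected body argument is of one of the following kinds.

1. It is static. Then its value is unconstrained.
2. It has an unpaired step variable. Then all arguments of the atom with this variable change alike.
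3. It is a $d$-argument with value $w_Wz$, where $z$ is nonempty. Then only $z$ changes, and $z$ is unconstrained.

So the body stays in $M_P$. In the head, $x$ changes and $x^R$ does not. This contradicts $M_Q=M_P$.

Hence the body has a track of type $(l_1',l_2)$. Exchanging the parts of $X$ and $Y$, we find a track which is a $C$-edit of $x^R$. Its reversal is a track of type $(l_1,l_2')$. $\Box$

We call the two tracks of Lemma 8 the *successors* of the given track.

**Theorem 3** Let $P$ be reversing, and let $Q$ be invention-free with $M_Q=M_P$. For every large $n$, there is a tuple of weight $n$ such that each of its proof trees has $2^{\Omega(n)}$ nodes and contains $\Omega(n^2)$ distinct atoms.

**Proof** Put $a=\lfloor n/3\rfloor$ and $t_0=\lfloor a/2\rfloor-3$. There is a word of length $n$ whose type lies in $[t_0,a-t_0]^2$. Take a tuple of level and weight $n$ with this word as a track.

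First, we count distinct atoms. Starting at the root, follow the successors which keep the second coordinate. The tree is finite, so the first coordinate must leave $[C,a-C]$. It moves by at most $C$ at a time, so it takes $\Omega(n)$ values before leaving. From each of these tracks, follow the successors which keep the first coordinate. In the same way, we meet $\Omega(n)$ values of the second coordinate. Thus $\Omega(n^2)$ types occur, and one atom accounts for at most $m$ of them.

Next, we count nodes. Let $s(t)$ be the least size of a proof tree whose root has a track with type in $[t,a-t]^2$. We claim that

$$s(t)\ge2s(t-mC)\qquad(mC\le t\le t_0).$$

Take such a tree of size $s(t)$. Call a node *heavy* if its subtree has more than $s(t)/2$ nodes. A node has at most one heavy child. Let $v_0$ be the root, and let $S_0$ consist of the given track. Given a set $S_j$ of tracks of $v_j$, let $S_{j+1}$ consist of the two successors of each member. If all of them are tracks of a heavy child of $v_j$, call this child $v_{j+1}$ and continue. Otherwise stop.

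The set of first coordinates of $S_j$ can only grow with $j$, because one successor keeps this coordinate. Each new value is within $C$ of an old one. As long as $v_j$ is defined, there are at most $m$ values. Hence they are all within $(m-1)C$ of the initial one. The same holds for the second coordinates. In particular, the types stay in $[C,a-C]^2$, and Lemma 8 applies at every step.

When the process stops, some successor is a track of a child which is not heavy. Its type lies in $[t-mC,a-t+mC]^2$. This proves the claim, and so $s(t_0)\ge2^{\lfloor t_0/(mC)\rfloor}$. $\Box$

The second bound applies even when atoms already proved are stored and reused. It is sharp for reversal, since the proofs of $Q_1$ use only factors of $x$ and $x^R$.

**Corollary 1** Let $P\in\mathcal{WR}_{\{d,c\}}$ have the unit clause $p(nil,\cdots,nil)$. If no step variable is mixed, then $P$ is equivalent to a program of $\mathcal{WR}_{\{d\}}$, with refutations of linear length. Otherwise, $P$ has equivalent invention-free programs, and their optimal worst-case refutation length at level $n$ is $2^{\Theta(n)}$.

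**Proof** In the first case, replacing every $c$ by $d$ does not change the model. In the second case, $P$ is reversing, and Theorems 1 and 3 apply. $\Box$

**Example 1** The program of [Hir95, Example 5] defines $\{(w,wz,w^R)\}$. It is reversing, so eliminating its concatenation has exponential cost. Now add a static argument which shows $z$. The relation $\{(w,wz,w^R,z)\}$ is defined by

$$\left\{\begin{array}{l}p(U,X,V,Z)\leftarrow p(U_1,U,V_1,U_2),\ p(U_2,Y,V_2,Z),\ p(U_1,X,V_1,Y),\ p(V_2,V,U_2,V_1)\\ p(d(A,nil),d(A,Z),d(A,nil),Z)\\ p(nil,Z,nil,Z)\end{array}\right\}.$$

Indeed, the body says that $U=U_1U_2$, $X=U_1U_2Z$ and $V=U_2^RU_1^R$. Splitting $U$ into halves gives refutations of length $O(|w|^2)$. Hence the words "only once" cannot be removed from Definition 3.

## 6 Necessity of Auxiliary Predicates

In this section, we show that Theorem 1 does not extend to all of $\mathcal{WR}_{\{d,c\}}$. Consider

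$$P_{meet}=\left\{\begin{array}{l}p(d(A,X),c(B,Y))\leftarrow p(X,Y)\\ p(d(E,Z_1),c(E,Z_2))\end{array}\right\}.$$

A *match* of $(x,y)$ is a position $j\le\min(|x|,|y|)$ at which $x$ and $y^R$ have the same letter. The model of $P_{meet}$ consists of the pairs which have a match.

**Theorem 4** No invention-free program has the same least model as $P_{meet}$.

**Proof** Suppose that $Q$ is such a program. Let $k\ge1$ bound its depth, let $b$ bound the number of list variables in a clause, and put $N=(2b+5)k$. Let $H$ be the set of pairs $(x,y)$ with $x\in\Sigma^k0^{N-k}$ whose only match is $N$. It contains $(0^N,01^{N-1})$.

Take $(x,y)\in H$ with a smallest proof tree. At its root, a clause is instantiated by some $\theta$, and all body atoms lie in $M_Q-H$. We construct $\theta'$ which keeps the body true and makes the head false.

The head has the form $p(uX,vY)$. We have $X\ne Y$, because $X\theta$ has at most $k$ nonzero letters, while $Y\theta$ has at least $N-2k-1>k$ of them. Choose $L\in\{k,2k,\cdots,(b+1)k\}$ so that no list variable has a value with length in $(L-k,L]$. Call a list variable *short* if its value has length at most $L-k$, and *long* otherwise. Both $X$ and $Y$ are long. Write

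$$x=x_1x_2\,0,\qquad y^R=y_1y_2y_3,\qquad |x_1|=|y_1|=L+k,\quad |x_2|=|y_2| .$$

Then $|y_2y_3|\ge N-L-k\ge L+k$.

For a word $s$, obtain $\bar s$ by replacing $0$ by $1$ and every other letter by $0$. Let $n$ be large. Choose independently and uniformly words in $\{0,1\}^n$: one word $g$, and a word $g_V$ for every long variable $V\ne Y$. Let $\theta'$ agree with $\theta$ on the element variables and the short variables, and put

$$\begin{aligned}(uX)\theta'&=x_1\,g\,x_2\,\bar y_3\,g_X\,(X\theta),\\ ((vY)\theta')^R&=y_1\,\bar g\,y_2\,y_3,\\ V\theta'&=(V\theta)\,g_V\,(V\theta)\quad\text{for the other long variables }V.\end{aligned}$$

The first $L$ and the last $L$ letters of every long variable are unchanged. Comparing the first two lines block by block, we see that the head has no match. For a body atom, there are three cases.

1. *One of its tails is $nil$ or short.* That argument is unchanged and has length at most $L$. So the atom has a match $j\le L$ under $\theta$, and this match is preserved.

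2. *It is $p(u'X,v'Y)$ with $|u'|=|u|$.* Under $\theta$, its first argument lies in $\Sigma^k0^{N-k}$. The atom is not in $H$, so it has a match $j<N$. Under $\theta'$, the first argument and the reversed second argument both receive $n$ letters after position $L+k$. Apart from this shift, their first $N-1$ positions are unchanged. So $j$ or $j+n$ is a match.

3. *It is any other atom $p(u'V,v'V')$ with $V$ and $V'$ long.* Its first argument contains a random block at an offset independent of $n$. This block is $g$ if $V=X$, it is $\bar g^R$ if $V=Y$, and it is $g_V$ otherwise. Likewise, its reversed second argument contains $\bar g$ if $V'=Y$, and $g_{V'}^R$ otherwise. The two blocks overlap in $n-O(1)$ positions.

   They come from the same random word in only two situations. If $(V,V')=(X,Y)$, their offsets differ by $|u'|-|u|\ne0$. If $V=V'\ne X$, they run in opposite directions. So all but at most one position of the overlap compare two different random bits. Each bit is used at most twice, so $\Omega(n)$ positions use pairwise disjoint pairs of bits. These positions are matches independently, each with probability $1/2$. Hence the atom is false with probability $2^{-\Omega(n)}$.

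For large $n$, some choice makes all body atoms true. The head is false, which contradicts the fact that $M_Q$ is a model of $Q$. $\Box$

**Example 2** Add to $P_{meet}$ a third argument with $t_3=d(W,X_3)$ and $s_3=nil$, where $W$ is new. The length of this list records the position of a match. The new program is anchored, so by Theorem 1 it has an invention-free equivalent.

## 7 Conclusion

We have studied whether the concatenations of $\mathcal{WR}_{\{d,c\}}$ can be eliminated without inventing predicates. This is possible for every anchored program, and impossible for $P_{meet}$. For reversal, the optimal refutation length is $\Theta((1+\sqrt2)^{n/k})$, and for every reversing program it is exponential. So Hirata's remark that reversal needs an invented predicate is correct as soon as refutations of subexponential length are required. That predicate must have at least two list arguments.

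Two classifications remain open. We have not determined exactly which programs without an anchor need invention. Nor have we determined which anchored programs have invention-free equivalents with refutations of polynomial length. Corollary 1 settles the latter question for the unit clause $p(nil,\cdots,nil)$, and Example 1 shows that in general it depends on how the unit clause shares its variables.
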